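# TWO INPUTS ARE ENOUGH: A DOUBLY EXPONENTIAL GAP BETWEEN HARD ATTENTION AND STOCHASTIC RECURRENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many inputs does it take to show that a recurrent model is too small to imitate an attention model? We study unique hard-attention transformers without positional encodings, and finite-state recurrent models whose updates may be random but do not depend on position. Mixed attention masks are known to force doubly exponential recurrent memory under a distribution on triply exponentially many inputs. We reduce the number of inputs to two. A transformer of size $O(n^3)$ with one future-masked retrieval accepts one word and rejects another, although every deterministic recurrent model with fewer than $2^{2^n-1}$ bits ends both words in the same state. For any prescribed $\varepsilon>0$, the pair can be chosen so that every stochastic model below this threshold has final-state distributions within $\varepsilon$. The same pair works in both reading directions. We also determine which mask sequences, placed after a causal prefix, permit a doubly exponential two-input bound: exactly those containing a specified four-term pattern. All others, including every mixture of causal and unmasked attention, admit a single-exponential upper bound. The two words are very long, and at least triply exponential length is necessary.

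## 1 INTRODUCTION

Memory lower bounds for recurrent models usually count the prefixes that a state must keep apart. This method needs many inputs, since across any cut a one-bit message distinguishes two fixed words. Suppose that the designer of a recurrent model is shown one word that a transformer accepts and one that it rejects, and only has to get these two answers right. Can the recurrent model still be forced to be large?

Anonymous (2026) prove that replacing a unique hard-attention transformer (UHAT) on *all* inputs has polynomial, single-exponential, or double-exponential cost for unmasked, causal, or mixed attention. Their mixed-mask witness performs a dictionary lookup and requires $N_n=2^{2^n}$ recurrent bits. A constant fraction of this bound survives any fixed average error below one half under a dense distribution on $2^{N_n}$ dictionaries. They point out that density matters for this conclusion, and their bound vanishes as the error approaches one half.

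We take both the support and the error to their limits while keeping $N_n/2$ bits. The support becomes two words. Below the memory threshold, the error is exactly one half for deterministic models and arbitrarily close to one half for stochastic ones. The words are fixed before the recurrent model is chosen.

This requires a change of mask. The earlier witness places one unmasked retrieval between causal stages, and ours places a future-masked retrieval there. We prove that the change is necessary. The two masks have the same tower height for exact replacement, but different tower heights on two inputs.

**Table 1:** Worst-case persistent bits for sources of size $s$. The exact-replacement column is from Anonymous (2026). The two-input lower bounds also hold for stochastic models with any fixed error below one half.

| Masks allowed | Exact replacement | Two inputs | Two-input result |
|---|---|---|---|
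| $\mathsf{All}$ | $\mathrm{poly}(s)$ | at most $2$ | Prop. 4.1 |
| $\mathsf{Past}$ | $2^{s^{\Theta(1)}}$ | $2^{s^{\Theta(1)}}$ | Prop. 4.1, Thm. 4.2 |
| $\mathsf{Past},\mathsf{All}$ | $2^{2^{s^{\Theta(1)}}}$ | $2^{s^{\Theta(1)}}$ | Prop. 4.1, Thm. 4.2 |
| $\mathsf{Past},\mathsf{All},\mathsf{Future}$ | $2^{2^{s^{\Theta(1)}}}$ | $2^{2^{s^{\Theta(1)}}}$ | Thm. 3.2 |

### 1.1 Related work

Bergsträßer et al. (2026) show that UHATs are exponentially more succinct than recurrent networks. Anonymous (2026) obtain the second exponential. We reuse their addressed blocks, their mismatch test, and their occurrence profiles. Other recurrent lower bounds come from communication complexity (Sanford et al., 2023; Bhattamishra et al., 2024), including bounds for a limited number of passes (Sanford et al., 2023; Arora et al., 2024). These arguments need large families of inputs.

Distinguishing two given words with a small automaton is the separating words problem (Goralčík & Koubek, 1986; Demaine et al., 2011). The deterministic core of our lifting theorem is known. It combines the generic words of Sipser (1980) with the hardness propagation of Kapoutsis et al. (2012), in which a disjunction of conjunctions of a hard language defeats any collection of small automata. Ebrahimnejad (2018, Lemmas 17 and 20) uses closely related arguments for word separation, including a product automaton that halves the exponent as ours does.

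The stochastic case does not follow by fixing the coins. Doing so produces a position-dependent machine, and such a machine can separate any two words with constant memory. Our proof uses the random-map representation of a Markov chain (Propp & Wilson, 1996) and the sets of mutually unmergeable states familiar from road coloring (Trahtman, 2009). It then handles transition probabilities of all magnitudes with a single pair of words. Approximate word identities have also been studied for unitary matrices (Thom, 2013; see Belovs et al., 2016, for the connection to word separation). Here the matrices are stochastic, and the two words must receive different answers from a small transformer.

### 1.2 Summary of results

There are three main results.

- **A doubly exponential bound on two inputs (Section 3).** Theorem 3.2 gives a source of size $O(n^3)$ and, for each $\varepsilon$, an accepted and a rejected word that no stochastic recurrent model with fewer than $N_n/2$ bits distinguishes with advantage greater than $\varepsilon$. Corollary 3.5 extends this to ensembles and repeated reading.
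- **Lifting for stochastic recurrence (Section 3.2).** Theorem 3.4 turns more than $Q^2$ distinguishable prefixes into one pair of words that is hard for all $Q$-state stochastic machines at once.
- **The exact mask condition (Section 4).** Theorem 4.2 and Corollary 4.3 classify every mask sequence, after a causal prefix of unrestricted length, as having single- or double-exponential two-input cost.

## 2 MODELS AND TWO-INPUT COST

Logarithms are base two, and $\tilde w$ is the mirror image of a word $w$. The *profile* $\mathrm{prof}(w)$ consists of two lists of the symbols occurring in $w$, ordered by first and by last occurrence.

### 2.1 Unique hard-attention transformers

We use the model of Anonymous (2026, Section 2). A UHAT embeds symbols as rational vectors and applies position-wise affine maps, ReLUs, and *retrievals*. A retrieval at position $i$ scores each eligible position $j$ by $\langle A(v_i),B(v_j)\rangle$, selects the leftmost or rightmost maximizer, and outputs $C(v_i,v_j)$. The maps $A,B,C$ are affine, and the tie rule is fixed for each retrieval.

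The masks $\mathsf{Past}$, $\mathsf{Future}$, and $\mathsf{All}$ make eligible the positions $j<i$, the positions $j>i$, and every position, respectively. An empty eligible set returns zero. Arithmetic is exact, there are no positional encodings, and a threshold at the last position decides acceptance. The size $s=|T|$ is the bit length of the architecture and its dense parameter lists.

A retrieval is *masked* if it uses $\mathsf{Past}$ or $\mathsf{Future}$.

**Definition 2.1 (Critical mask sequence).** A mask sequence is *critical* if it has a subsequence, not necessarily contiguous, of the form

$$\mathsf{Future},\ X,\ Y,\ Z\qquad\text{with }X,Y\in\{\mathsf{Past},\mathsf{Future}\},\quad Z\in\{\mathsf{Past},\mathsf{All}\}.$$

### 2.2 Stochastic recurrent recognizers

A *machine* with $Q$ states assigns a $Q\times Q$ stochastic matrix $M_a$ to each symbol $a$. For a word, put $M_w=M_{w_1}\cdots M_{w_L}$. A machine has $b$ bits if it has at most $2^b$ states, and it is *deterministic* if all entries are $0$ or $1$.

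A recurrent recognizer (RNN) is a machine with an initial state and an acceptance rule. This includes every finite-precision recurrent network, with or without fresh randomness at each step. Entries may be arbitrary real probabilities, and the cost of describing or computing the update is not charged. A position counter, if used, is part of the state.

For distributions, $\|\cdot\|$ denotes total variation distance. For stochastic matrices, it denotes the largest such distance between corresponding rows. Multiplication by a stochastic matrix on either side does not increase this distance. Hence

$$\|A_1\cdots A_t-B_1\cdots B_t\|\le\sum_{i=1}^t\|A_i-B_i\|.\tag{1}$$

### 2.3 Two-input cost

**Definition 2.2 (Two-input cost).** For a word $u$ rejected by $T$ and a word $v$ accepted by $T$, consider the fewest bits in a deterministic RNN that rejects $u$ and accepts $v$. The *two-input cost* $c_2(T)$ is the maximum of this number over such pairs, or zero if there is no pair.

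We import the following facts.

**Proposition 2.3 (Prior work).** *Let $T$ be a UHAT of size $s$.*

1. *Over all inputs, at most $2^{\mathrm{poly}(s)}$ different vectors occur in $T$ (Bergsträßer et al., 2026, Proposition 12; Anonymous, 2026, Appendix A).*
2. *If $T$ uses only $\mathsf{All}$, its decision depends only on the input's profile (Anonymous, 2026, Theorem 4.1).*
3. *Some deterministic RNN with $2^{2^{\mathrm{poly}(s)}}$ bits agrees with $T$ on every nonempty word (Anonymous, 2026, Proposition 4.2).*

In particular, $c_2(T)$ is always at most doubly exponential.

## 3 A DOUBLY EXPONENTIAL GAP ON TWO INPUTS

**Definition 3.1 (Records and groups).** A *record system* is a finite set of words of equal length, partitioned into *good* and *bad* records. A *group* is a word $\langle g_1\cdots g_t\rangle$, where $t\ge1$, each $g_i$ is a record, and the angle brackets are two new symbols. The group is *clean* if all its records are good, and *spoiled* otherwise.

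The system is *$K$-rich* if there are words $x_1,\dots,x_K$ such that, for any $i\ne j$, some suffix $y$ makes one of $x_iy,x_jy$ a good record and the other a bad record.

Our records are dictionaries with half of the query at each end. For $x\in\{0,1\}^{2^n}$, let $B_x$ list the cells $a\,x[a]\,\#$ for all $n$-bit addresses $a$ in increasing order. Let $C_x$ be the same word with every $\#$ replaced by a second terminator $\diamond$.

For $S\subseteq\{0,1\}^{2^n}$, the word $W_S$ has one slot for each $x$, in lexicographic order. The slot contains the bracketed block $[B_x]$ if $x\in S$, and equally many zeros otherwise. The *dictionary records* are

$$C_p\,W_S\,C_q,\qquad\text{good exactly when }p\oplus q\notin S.\tag{2}$$

Their groups use the eight symbols $0,\ 1,\ \#,\ \diamond,\ [,\ ],\ \langle,\ \rangle$.

**Theorem 3.2 (Two-input separation).** *For every $n\ge1$ there is a UHAT $T_n$ of size $O(n^3)$ over eight symbols, with mask sequence*

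$$\mathsf{Past}^{\,n+2}\to\mathsf{Future}\to\mathsf{Past}^{\,3},$$

*that has the following property. For every $0<\varepsilon<1$ there are words $u,v$ of equal length such that $T_n$ rejects $u$, accepts $v$, and every machine with fewer than $N_n/2=2^{2^n-1}$ bits satisfies*

$$\|M_u-M_v\|\le\varepsilon,\qquad \|M_{\tilde u}-M_{\tilde v}\|\le\varepsilon.$$

*For deterministic machines, both distances are zero.*

Under the uniform distribution on $\{u,v\}$, an RNN below the threshold therefore has error at least $(1-\varepsilon)/2$. If it is deterministic, its error is exactly $1/2$.

### 3.1 Compact realization in three stages

**Proposition 3.3 (Detecting a clean group).** *Let $\mu$ be a critical mask sequence of length $k$. There is a UHAT of size $O((n+k)n^2)$ with mask sequence $\mathsf{Past}^{\,n+2}\mu$ that accepts a nonempty concatenation of dictionary groups exactly when some group is clean.*

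*Proof.* First let $\mu=\mathsf{Future}\,\mathsf{Past}^3$. We keep the one-hot input symbol and all computed flags. Boolean gates are implemented by $1-x$ and $\mathrm{ReLU}(x+y-1)$.

**Local preparation.** A constant-score, rightmost $\mathsf{Past}$ retrieval reads the preceding position. After $n+1$ such retrievals, each position knows which of its $n+1$ predecessors carry the symbol $1$. Each cell terminator thus knows its address $a_1,\dots,a_n$ and its payload.

**Fetching the query.** Use the score

$$\mathbf 1[w_j=\diamond]+\sum_{t=1}^n(2a_t(i)-1)(2a_t(j)-1).$$

It reaches its maximum $n+1$ exactly at the $\diamond$-cells with the same address. At a $\#$-cell with address $a$, a rightmost $\mathsf{Past}$ retrieval obtains $p[a]$ from the cell's own record. A leftmost $\mathsf{Future}$ retrieval obtains $q[a]$ from that record. Mark the $\#$ as a *mismatch* if its payload differs from $p[a]\oplus q[a]$.

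**Aggregation.** The last three retrievals use indicator scores.

1. Select the nearest earlier mismatch or opening square bracket. Mark a closing square bracket as a *hit* if it selects an opening one. A record is bad exactly when it contains a hit.
2. Select the nearest earlier hit or opening angle bracket. Flag a closing angle bracket if it selects an opening one. A group is clean exactly when it contains this flag.
3. Select a position maximizing that flag. Accept if the selected position or the last position itself is flagged.

Now let $\mu$ be any critical sequence. Step 1 also works with $\mathsf{Future}$: exchange the roles of the two square brackets and use leftmost ties. The same holds independently for step 2, and step 3 also works with $\mathsf{All}$. Assign the fetch of $q$ and these three steps to a subsequence as in Definition 2.1. Make each remaining retrieval *idle* by writing its result into an unused coordinate.

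There are $O(n+k)$ operations of width $O(n)$, with coefficients of constant bit length. ∎

The hard words will be concatenations of groups, so behavior on other inputs is irrelevant.

### 3.2 The recurrent lower bound

**Theorem 3.4 (Stochastic lifting).** *Suppose a record system is $(Q^2+1)$-rich, and let $\varepsilon>0$. There are nonempty words $u,v$ of equal length such that:*

1. *$u$ is a concatenation of spoiled groups;*
2. *$v$ is a concatenation of groups, at least one of them clean;*
3. *$\|M_u-M_v\|\le\varepsilon$ for every machine with at most $Q$ states.*

*If the mirror images of the records also form a $(Q^2+1)$-rich system, the pair can be chosen so that item 3 holds for $\tilde u,\tilde v$ as well.*

Appendix A gives the proof, which has three steps. First, we build a clean group on which two simultaneous runs almost always end where a spoiled group could also have taken them. Second, we surround it with spoiled groups that merge as many runs as possible. The clean group then acts approximately as a permutation of at most $Q$ distributions, and $Q!$ repetitions cancel its effect. This step needs a lower bound on the nonzero transition probabilities. Third, we nest the construction over more probability scales than the machine has entries, so that some scale works for each machine.

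*Proof of Theorem 3.2.* Take $T_n$ from Proposition 3.3. Let $\mathbf 0$ be the all-zero element of $\{0,1\}^{2^n}$. The prefixes $C_{\mathbf 0}W_S$ show that (2) is $2^{N_n}$-rich: for $S\ne S'$, append $C_q$ with $q\in S\triangle S'$. Exchanging the roles of $p$ and $q$ gives the same richness for the mirrored records.

Apply Theorem 3.4 with $Q=2^{N_n/2-1}$. By Proposition 3.3, $T_n$ rejects $u$ and accepts $v$. Distinct deterministic matrices have distance one, which proves the last assertion. ∎

### 3.3 Robustness to ensembles and rereading

A *scanning procedure* accesses its input only through complete passes. Before each pass, it chooses a direction, a machine, and a starting state. It then observes the final state. Between passes it may use unlimited memory, computation, and randomness. This covers ensembles with arbitrary joint readout and recurrent models that reread their input. It does not cover models that store an activation at each input position.

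**Corollary 3.5 (Repeated reading).** *Let $u,v$ be as in Theorem 3.2, and let every pass use fewer than $N_n/2$ bits. If all machines are deterministic, a scanning procedure has the same acceptance probability on $u$ and $v$, however many passes it makes. If the machines are stochastic and there are at most $t$ passes, the probabilities differ by at most $t\varepsilon$.*

*Proof.* Couple the two executions. While their histories agree, they make the same choices. The next observations can then be coupled to differ with probability at most $\varepsilon$, or with probability zero for a deterministic machine. ∎

A positive $\varepsilon$ is necessary for stochastic machines, by the expansion automaton of Rabin (1963). Identify the symbols with $0,\dots,7$, and let state $h\in\{0,1\}$ move to state $1$ on symbol $a$ with probability $(a+h)/8$. Starting from $0$, the probability of ending in $1$ has base-eight expansion $0.w_L\cdots w_1$. It therefore differs on distinct words of equal length.

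Long inputs are also necessary, by standard fingerprinting (Karp & Rabin, 1987).

**Proposition 3.6 (Support or length must be large).** *Over a fixed alphabet, any labeling of $K\ge2$ words of length at most $L$ is realized by a deterministic RNN with $O(\log K+\log L)$ bits.*

*Proof.* For alphabet size $m$, read words as distinct integers in base $m+1$ with nonzero digits. The product of their pairwise differences has $O(K^2L)$ prime factors. Some prime of size $\mathrm{poly}(K,L)$ therefore divides none of the differences. Maintain the residue modulo this prime. ∎

Thus a bound of order $N_n$ requires either $2^{\Omega(N_n)}$ inputs or input length $2^{\Omega(N_n)}$. The dense dictionary distribution takes the first alternative, and Theorem 3.2 takes the second. Our words are far longer than this minimum, and we prove no elementary upper bound on their length.

## 4 THE CONSTANT AND SINGLE-EXPONENTIAL REGIMES

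### 4.1 Unmasked and causal attention

**Proposition 4.1.** *Every unmasked UHAT has $c_2(T)\le2$. For every $n\ge2$, there is a UHAT of size $O(n^3)$ with mask sequence $\mathsf{Past}^{\,n+4}$ and $c_2(T)\ge2^{n-1}$. For each $\varepsilon>0$, the latter source has a rejected word $u$ and an accepted word $v$ with $\|M_u-M_v\|\le\varepsilon$ for all machines with fewer than $2^{n-1}$ bits.*

*Proof.* Words given different answers by an unmasked UHAT have different profiles. Either some symbol occurs in only one of them, or two symbols have different first- or last-occurrence orders. Three states suffice to store the first, or the latest, symbol seen from a fixed set of at most two.

For the causal source, use records $B_x\,a\,0\,\diamond$, where $a$ is an address, and call a record good when $x[a]=0$. The prefixes $B_x$ make this system $2^{2^n}$-rich. After local preparation, each $\diamond$ retrieves the nearest earlier $\#$-cell with its address. Mark it as a hit if the retrieved payload is one, and finish with aggregation steps 2 and 3 of Proposition 3.3. Now apply Theorem 3.4 with $Q=2^{2^{n-1}-1}$. ∎

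### 4.2 All noncritical mask sequences

**Theorem 4.2 (Separation for noncritical masks).** *Suppose $T$ has $k$ retrievals and a noncritical mask sequence. Let $V\ge2$ bound the number of possible vectors at each stage, over all inputs. Then*

$$c_2(T)=O(kV\log V+V^6)\le2^{\mathrm{poly}(|T|)}.$$

Appendix B gives the proof. If a small machine detects different profiles at the input of an unmasked retrieval, it already separates the two words. Otherwise that retrieval acts on both words by the same position-wise table, which can be built into the machine. The remaining task is to compare profiles after a future-masked retrieval and one further masked retrieval.

The theorem applies in particular to the dictionary recognizers of Anonymous (2026). They need doubly exponential memory for exact replacement, but only single-exponential memory on any two inputs.

**Corollary 4.3 (Mask dichotomy).** *Fix a mask sequence $\mu$. Among UHATs of size at most $s$ whose mask sequence is $\mathsf{Past}^{\,a}\mu$ for some $a\ge0$, the largest two-input cost is*

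$$2^{2^{s^{\Theta(1)}}}\ \text{ if }\mu\text{ is critical},\qquad 2^{s^{\Theta(1)}}\ \text{ otherwise}.$$

*The same holds if the separating RNN may be stochastic and may err on each word with a fixed probability below one half.*

*Proof.* For critical $\mu$, the proof of Theorem 3.2 applies to the source in Proposition 3.3, and Proposition 2.3(3) gives the upper bound. A noncritical sequence remains noncritical after adding a causal prefix, so Theorem 4.2 applies. For its lower bound, append idle retrievals with masks $\mu$ to the causal source of Proposition 4.1. For error $\gamma<1/2$, choose $\varepsilon<1-2\gamma$ in both lower bounds. ∎

## 5 CONCLUSION

The doubly exponential gap between hard attention and finite-state recurrence is already visible on two fixed, very long inputs, even against random updates. After a causal prefix, it occurs exactly for critical mask sequences. Causal and unmasked attention together cannot produce it, although they attain the doubly exponential cost of exact replacement. The least possible length of a hard pair remains open.

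## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

Proposition 2.3 lists the imported results about transformers. Appendices A and B prove Theorems 3.4 and 4.2, and the remaining proofs appear in the main text. There are no experiments.

## REFERENCES

Anonymous. Mind the mask: A succinctness hierarchy for attention and recurrence. Submission to ICLR 2027, 2026.

Simran Arora et al. Just read twice: Closing the recall gap for recurrent language models. arXiv:2407.05483, 2024.

Aleksandrs Belovs, Juan Andres Montoya, and Abuzer Yakaryılmaz. Can one quantum bit separate any pair of words with zero-error? arXiv:1602.07967, 2016.

Pascal Bergsträßer, Ryan Cotterell, and Anthony W. Lin. Transformers are inherently succinct. In *ICLR*, 2026. arXiv:2510.19315.

Satwik Bhattamishra, Michael Hahn, Phil Blunsom, and Varun Kanade. Separations in the representational capabilities of transformers and recurrent architectures. In *NeurIPS*, 2024.

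Erik D. Demaine, Sarah Eisenstat, Jeffrey Shallit, and David A. Wilson. Remarks on separating words. In *DCFS*, pp. 147–157, 2011.

Farzam Ebrahimnejad. On the gap between separating words and separating their reversals. *Theoretical Computer Science*, 711:79–91, 2018. arXiv:1605.04835.

Pavel Goralčík and Václav Koubek. On discerning words by automata. In *ICALP*, pp. 116–122, 1986.

Christos Kapoutsis, Richard Královič, and Tobias Mömke. Size complexity of rotating and sweeping automata. *Journal of Computer and System Sciences*, 78(2):537–558, 2012.

Richard M. Karp and Michael O. Rabin. Efficient randomized pattern-matching algorithms. *IBM Journal of Research and Development*, 31(2):249–260, 1987.

James G. Propp and David B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures & Algorithms*, 9:223–252, 1996.

Michael O. Rabin. Probabilistic automata. *Information and Control*, 6(3):230–245, 1963.

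Clayton Sanford, Daniel Hsu, and Matus Telgarsky. Representational strengths and limitations of transformers. In *NeurIPS*, 2023.

Michael Sipser. Lower bounds on the size of sweeping automata. *Journal of Computer and System Sciences*, 21(2):195–202, 1980.

Andreas Thom. Convergent sequences in discrete groups. *Canadian Mathematical Bulletin*, 56(2):424–433, 2013.

Avraham N. Trahtman. The road coloring problem. *Israel Journal of Mathematics*, 172:51–60, 2009.

## A STOCHASTIC LIFTING

Fix a $(Q^2+1)$-rich record system. Let $\Sigma$ be the alphabet of its groups, and let $\mathcal Y$ be the set of concatenations of spoiled groups, including the empty word. By adding unreachable absorbing states, we may assume that every machine in Theorem 3.4 has exactly $Q$ states.

### A.1 A clean group that imitates spoiled groups

**Lemma A.1.** *For every $\eta>0$ there is a clean group $z$ with the following property. For every machine with $P=Q^2$ states and every state $h$, with probability at least $1-\eta$ the run on $z$ from $h$ ends in a state that is reachable from $h$, with positive probability, on some spoiled group.*

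*Proof.* Choose $t\ge1$ with $(1-P^{-2})^t\le\eta$. Form $z$ by concatenating $t$ copies of every sequence of $P$ good records and adding the angle brackets.

Fix a machine. Call a pair $(h,h')$ *forgeable* if $M_g(h,h')>0$ for some bad record $g$. Let $D(h,w)$ be a most likely endpoint from $h$ on $w$. Its probability is at least $1/P$.

For each $h$, two of the $P+1$ richness prefixes satisfy $D(h,x_i)=D(h,x_j)$. After exchanging them if necessary, choose $y$ such that $x_iy$ is good and $x_jy$ is bad. Put $g(h)=x_iy$. With probability at least $1/P$, the run on $g(h)$ from $h$ is at $D(h,x_i)$ after $x_i$. Its endpoint is then also reachable on $x_jy$, so its initial and final states form a forgeable pair.

Number the states $1,\dots,P$ and define successively

$$g_i=g\bigl(D(i,g_1\cdots g_{i-1})\bigr),\qquad i=1,\dots,P.$$

Starting from state $i$, the run on $g_1\cdots g_P$ crosses the record $g_i$ by a forgeable pair with probability at least $P^{-2}$. Thus, from every starting state, it crosses some record by a forgeable pair with at least this probability.

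The group $z$ contains $t$ disjoint copies of this sequence. By the Markov property, the probability that no record is crossed by a forgeable pair is at most $(1-P^{-2})^t$. Otherwise, replace one such record by a bad record joining the same two states. The resulting group is spoiled and has a positive-probability run with the same initial and final states. ∎

### A.2 Random maps and frames

Fix a $Q$-state machine $M$. On a symbol $a$, let every state choose a successor independently according to its row of $M_a$. This defines a random map on the states. Use independent maps at different positions, and let $F_w$ be their composition along $w$. Then $F_w(h)$ has distribution $M_w(h,\cdot)$.

A map is *possible on $w$* if $F_w$ equals it with positive probability. Let $\mathcal S$ be the set of maps possible on words of $\mathcal Y$. It contains the identity and is closed under composition. Let $r$ be the least image size in $\mathcal S$, and call the maps in $\mathcal S$ of image size $r$ *minimal*.

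Two states are *apart* if no map in $\mathcal S$ identifies them. A *frame* is a set of $r$ pairwise apart states, and a state is *framed* if it belongs to a frame. We use four facts.

- Maps in $\mathcal S$ preserve apartness, by closure under composition.
- A composition of maps in $\mathcal S$ is minimal if one factor is minimal.
- The image of a minimal map is a frame, since otherwise a further map would shrink it.
- A minimal map is injective on each frame, so it sends the frame bijectively onto the map's image.

Call a word $w$ *$\theta$-safe* if, with probability at least $1-\theta$, the map $F_w$ sends all apart pairs to apart pairs. Words in $\mathcal Y$ are $0$-safe, and safety parameters add under concatenation.

The process $(F_w(h),F_w(h'))$ is itself a machine with $Q^2$ states. Apply Lemma A.1 to it. With probability at least $1-\eta$, the image of an apart pair under $F_z$ is also its image under some map in $\mathcal S$, and is therefore apart. A union bound gives

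$$z\text{ is }Q^2\eta\text{-safe for every }Q\text{-state machine.}\tag{3}$$

Call $e\in\mathcal Y$ *$\theta$-collapsing* if $F_e$ is minimal with probability at least $1-\theta$.

**Lemma A.2 (Uniform collapse).** *For all $\delta,\theta\in(0,1]$, some $e\in\mathcal Y$ is $\theta$-collapsing for every $Q$-state machine whose nonzero entries are all at least $\delta$.*

*Proof.* Which maps are possible on which words depends only on the supports of the matrices $M_a$. There are finitely many choices of supports. For each, choose a word of $\mathcal Y$ on which a minimal map is possible, and let $e_0$ concatenate these words.

For every machine under consideration, some sequence of successor choices along $e_0$ gives a minimal map. This sequence has probability at least $\delta^{Q|e_0|}$. Take $e=e_0^t$ with $(1-\delta^{Q|e_0|})^t\le\theta$. The copies use independent maps, and one minimal factor suffices. ∎

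### A.3 Cancelling a safe word

Put $\omega=Q!$.

**Lemma A.3 (Cancellation).** *Let $0<\theta<1/(Q+1)$. If $e$ is $\theta$-collapsing and $w$ is $\theta$-safe for $M$, then*

$$\|M_{ee(we)^\omega}-M_{ee}\|\le(2\omega+4)\theta.$$

*Proof.* Fix a minimal map $f_0$ possible on $e$, and number its image $1,\dots,r$. The *label* of a state $h$ is the number of $f_0(h)$. Every frame contains exactly one state of each label.

**Labels are predictable.** We first prove the following claim.

> If $h$ is framed and $x$ is $\beta$-safe, with $0\le\beta<1$, then there is a label $\ell$ such that, with probability at least $1-\beta$, the state $F_x(h)$ is framed and has label $\ell$.

Extend $h$ to a frame, and run $r$ independent copies of the machine on $x$ from its states, with the first copy starting at $h$. Any tuple of trajectories that never meet has the same probability in this experiment as under the random maps. Under the random maps, trajectories that meet stay together, so those ending in a frame have never met. Consequently, the independent endpoints form a frame with probability at least $1-\beta$.

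By independence and averaging, we can fix the other $r-1$ endpoints so that the first endpoint completes them to a frame with probability at least $1-\beta$. Every such completion has the one label missing from the fixed endpoints. The first endpoint has the distribution of $F_x(h)$, which proves the claim.

**After $e$, only the label matters.** Fix a frame $h_1,\dots,h_r$ in which $h_i$ has label $i$, and put $\pi_i=M_e(h_i,\cdot)$. Let $h$ be any framed state of label $i$.

The word $e$ is $0$-safe. By the claim, the label of $f(h)$ is the same for all maps $f$ possible on $e$, and so is the label of $f(h_i)$. These two labels agree because $f_0(h)=f_0(h_i)$. If $f$ is also minimal, both states lie in its image, which is a frame. Hence $f(h)=f(h_i)$. Since $F_e$ is minimal with probability at least $1-\theta$,

$$\|M_e(h,\cdot)-\pi_i\|\le\theta\qquad\text{for every framed }h\text{ of label }i.\tag{4}$$

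**The word $we$ approximately permutes the $\pi_i$.** The word $ew$ is $\theta$-safe. By the claim, there is a label $\sigma(i)$ such that $F_{ew}(h_i)$ is framed with label $\sigma(i)$, except with probability $\theta$. With probability at least $1-(r+1)\theta>0$, these $r$ events all hold and the images of $h_1,\dots,h_r$ form a frame. Therefore $\sigma$ is a permutation.

The distribution of $F_{ew}(h_i)$ is $\pi_iM_w$. Applying (4) gives

$$\|\pi_iM_{we}-\pi_{\sigma(i)}\|\le2\theta.$$

Since $r\le Q$, the permutation $\sigma^\omega$ is the identity. Iteration and convexity show that $M_{(we)^\omega}$ moves every convex combination of the $\pi_i$ by at most $2\omega\theta$.

Finally, for any state $h$, the state $F_e(h)$ is framed with probability at least $1-\theta$. By (4), each row of $M_{ee}$ is within $2\theta$ of a convex combination of the $\pi_i$. The triangle inequality gives the bound $2\theta+2\omega\theta+2\theta$. ∎

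### A.4 Proof of Theorem 3.4

**The words.** Put $J=|\Sigma|Q^2+1$. Choose $0<\theta<1/(Q+1)$ with

$$\omega^J(4\omega+10)\theta\le\varepsilon.$$

Take $z$ from Lemma A.1 with $\eta=\theta/(Q^2\omega^J)$. Let $v_0=z$, and obtain $u_0$ by replacing one record of $z$ with a bad record.

Start with $\delta_1=1/Q$. For $j=1,\dots,J$, take $e_j$ from Lemma A.2 for $\delta_j$ and $\theta$, and define

$$u_j=e_je_j(u_{j-1}e_j)^\omega e_j,\qquad v_j=e_je_j(v_{j-1}e_j)^\omega e_j,\tag{5}$$

$$\delta_{j+1}=\min\left\{\frac{\delta_j}{2},\ \frac{\theta}{Q|v_j|}\right\}.$$

At every level, $|u_j|=|v_j|$ and $u_j\in\mathcal Y$. The word $v_j$ consists of spoiled groups and $\omega^j$ copies of $z$. Thus $u=u_J$ and $v=v_J$ satisfy items 1 and 2.

**Choosing a scale.** Let $M$ be any $Q$-state machine. Its matrices have $J-1$ entries in total, while the $J$ intervals $[\delta_{j+1},\delta_j)$ are disjoint. Choose $j$ whose interval contains no entry.

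In each row, move the mass of all entries below $\delta_{j+1}$ to a largest entry, which is at least $1/Q\ge\delta_j$. This gives a machine $M'$ whose nonzero entries are all at least $\delta_j$. For every symbol, $\|M_a-M'_a\|\le Q\delta_{j+1}$. By (1),

$$\|M_{u_j}-M'_{u_j}\|\le\theta,\qquad\|M_{v_j}-M'_{v_j}\|\le\theta.\tag{6}$$

**Cancelling at that scale.** For $M'$, the word $e_j$ is $\theta$-collapsing and $u_{j-1}$ is $0$-safe. By (3), the word $v_{j-1}$ is $\omega^{j-1}Q^2\eta$-safe, and hence $\theta$-safe. Lemma A.3 places both $M'_{u_j}$ and $M'_{v_j}$ within $(2\omega+4)\theta$ of $M'_{e_je_je_j}$. Together with (6), this gives

$$\|M_{u_j}-M_{v_j}\|\le(4\omega+10)\theta.$$

By (1) and (5), each later level multiplies this distance by at most $\omega$. Therefore $\|M_u-M_v\|\le\varepsilon$.

**Both directions.** Suppose the mirrored system is also rich, with the two angle brackets exchanging roles. The word $\tilde z$ contains $t$ copies of every sequence of $P$ mirrored good records, so it satisfies Lemma A.1 for that system.

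In Lemma A.2, also include in $e_0$ the mirror images of the words chosen for the mirrored system. These belong to $\mathcal Y$. Then $e_j$ is collapsing for the original system and $\tilde e_j$ is collapsing for the mirrored one. Finally,

$$\widetilde{ee(we)^\omega e}=\tilde e\tilde e(\tilde w\tilde e)^\omega\tilde e,$$

so the mirrored words obey the same recursion (5). The preceding argument therefore applies to $\tilde u,\tilde v$. ∎

## B SEPARATION FOR NONCRITICAL MASKS

We describe a UHAT by finite tables. Each stage has at most $V$ values. A retrieval has a score table, a tie rule, and an update table whose arguments are the current value and either a selected value or the null result $\bot$. Position-wise operations are absorbed into these tables or into the embedding. Entries that never arise are filled with arbitrary values of the next stage.

For a fixed query value, the winning value in an interval is determined by the interval's profile. It is the highest-scoring value with the earliest first occurrence or the latest last occurrence, according to the tie rule. The winner in a concatenation of intervals is determined by the winners in its parts.

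The *tagged profile* of a sequence $o_1\cdots o_L$ is the profile of the pairs $(o_i,\mathbf 1[i=L])$. It determines $o_L$, the profile of $o_1\cdots o_{L-1}$, and the profile of the whole sequence.

### B.1 A future retrieval followed by one masked retrieval

**Lemma B.1.** *There is an absolute constant $C$ with the following property. Apply a $\mathsf{Future}$ retrieval and then a masked retrieval to each of two nonempty value sequences, with at most $V$ values at each stage. If the outputs have different tagged profiles, then some deterministic machine with $CV^6$ bits, started in a fixed state, ends the two input sequences in different states.*

*Proof.* Write $x_1\cdots x_L$ for an input, $y_i$ for the first retrieval's outputs, and $\hat o_i$ for the tagged final outputs. The value $y_i$ is determined by $x_i$ and $\tau_i=\mathrm{prof}(x_{i+1}\cdots x_L)$.

**Patterns.** A choice of one or two positions, called *cuts*, divides the remaining positions into two or three possibly empty *gaps*. A *pattern* specifies:

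- the number of cuts, and which cut is the *anchor*;
- $x_c$ and $\tau_c$ at each cut $c$;
- the set of $y$-values in each gap.

The pattern *occurs at $i$* if some choice of cuts with anchor $i$ has these data. It has *type $\alpha$* if, in every input, each position $i$ at which it occurs has $\hat o_i=\alpha$.

Every position $i$ is an occurrence of a pattern of type $\hat o_i$. To see this, take as cuts $i$ and the position $j$ selected from $i$ by the second retrieval. The resulting data determine $y_i$, $y_j$, and the sets of eligible values on either side of $j$. They therefore force the corresponding cut to win in every occurrence. If nothing is eligible, use only the cut $i$; the empty gap on the eligible side forces the null result. The tag is also determined, since $i=L$ exactly when the anchor is the last cut and the last gap is empty.

The positions with tagged output $\alpha$ are thus the union of the occurrence sets of the patterns of type $\alpha$. It follows that the tagged profile is determined by the following information, taken over all pairs of patterns: whether each occurs, the order of their first occurrences, and the order of their last occurrences. Some pair of patterns must give different information on the two inputs. We compute this information for any fixed pair using $O(V^6)$ bits.

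**Candidates.** After reading $x_1\cdots x_t$, a *candidate* consists of one of the two patterns and a placement of an initial segment of its cuts at positions at most $t$. For $0\le c\le t$, define

$$E(c,t)=\bigl\{(x_i,\ \text{winning value for query }x_i\text{ in }x_{i+1}\cdots x_t):c<i\le t\bigr\}.$$

Winners here refer to the first retrieval, and an empty interval gives $\bot$.

A candidate's *summary* contains the name of its pattern, the number of cuts placed, the profile of $x_{c+1}\cdots x_t$ for each placed cut $c$, and $E(c,t)$ for the latest cut. If no cut has been placed, use $E(0,t)$. A summary takes $O(V^2)$ bits and can be updated from the next input value.

When $x_{t+1}$ is read, each candidate continues without a new cut. If it has a cut left to place, it also produces a candidate with that cut at $t+1$, subject to two checks:

1. $x_{t+1}$ is the prescribed value.
2. The gap just completed has the prescribed set of $y$-values, computed from $E(c,t)$, $x_{t+1}$, and the prescribed profile $\tau_{t+1}$.

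Discard a candidate whenever the first-occurrence list after one of its cuts ceases to be a prefix of the prescribed list.

At the end, a candidate *succeeds* if all cuts are placed, all stored profiles equal the prescribed ones, and the last set $E(c,L)$ gives the prescribed $y$-values. The profile checks validate the earlier gap computations. Successful candidates therefore correspond exactly to occurrences.

**Few summaries coexist.** Fix a time $t$, a pattern, and the number of placed cuts. Among surviving candidates, the profile after a given cut is determined by its number $d$ of distinct values. Its first list consists of the first $d$ entries of the prescribed list. Its second list consists of the last $d$ entries of the last-occurrence list of $x_1\cdots x_t$. There are thus at most $V+1$ possibilities per cut.

As $c$ varies, the sets $E(c,t)$ form a chain under inclusion in a universe of size at most $V(V+1)$. They take at most $V^2+V+1$ values. At most

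$$6(V+1)^2(V^2+V+1)=O(V^4)$$

different summaries are present at any time. Listing them takes $O(V^6)$ bits.

**Comparing occurrences.** For each summary whose anchor has been placed, consider the least anchor among its candidates. Store only the relative order of these numbers, including ties. A new summary's least anchor is the minimum of those inherited from its predecessors, where a newly placed anchor exceeds all old ones. The relative order can therefore be updated without storing positions. Treat greatest anchors in the same way.

This adds $O(\log V)$ bits per summary. The successful summaries and their ranks give all the required information. ∎

### B.2 Proof of Theorem 4.2

Let $b=C'(kV\log V+V^6)$ for a sufficiently large absolute constant $C'$. Suppose every deterministic $b$-bit machine, from any starting state, ends the nonempty words $u$ and $v$ in the same state. We show that $T$ gives them the same answer. This suffices, because a machine that ends them in different states can be given a readout that separates them.

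At the last position, a $\mathsf{Future}$ retrieval returns the null result. If all retrievals use this mask, the answer depends only on the last symbol and can be computed with one bit. Otherwise, let $\ell^*$ index the last retrieval whose mask is $\mathsf{Past}$ or $\mathsf{All}$. The answer depends only on that retrieval's output at the last position.

Because the sequence is noncritical, the masked retrievals before $\ell^*$ form one of the sequences

$$\mathsf{Past}^{\,a},\qquad \mathsf{Past}^{\,a}\,\mathsf{Future},\qquad \mathsf{Past}^{\,a}\,\mathsf{Future}\,X\quad(X\text{ masked}).\tag{7}$$

We prove by induction on $\ell\le\ell^*$ that the input sequence of retrieval $\ell$ has the same tagged profile on $u$ and $v$.

By the induction hypothesis, each unmasked retrieval before $\ell$ receives the same profile on both words. It therefore acts on both by a single position-wise map. Extend this map arbitrarily to absent values, and substitute it for the retrieval. The modified network agrees with the original on $u$ and $v$.

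By (7), after appending retrievals with identity updates if necessary, the modified network before $\ell$ consists of a causal part followed by the two retrievals of Lemma B.1. The causal part can be evaluated online with $O(kV\log V)$ bits. For each retrieval, keep the profile of its earlier inputs, answer the current query from that profile, and then insert the current value. This is the summary compiler of Anonymous (2026, Theorem 4.3).

If the tagged profiles at retrieval $\ell$ differed, we could feed the causal outputs into the machine of Lemma B.1. The combination would be a deterministic $b$-bit machine ending $u$ and $v$ in different states, contrary to assumption. This completes the induction.

At $\ell^*$, the common tagged profile determines the last query and the profile of its eligible keys, for either $\mathsf{Past}$ or $\mathsf{All}$. The last-position outputs agree, so the answers agree. Proposition 2.3(1) gives the bound in terms of $|T|$. ∎
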